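# Coordination under Unbounded Disturbances and Switching Topologies: A Global Separation Principle for Analytic Agents Affine in Their Unmeasured Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leader-following coordination of heterogeneous nonlinear agents over uniformly jointly connected directed graphs. An observable linear leader generates the reference, linear exosystems generate the local disturbances, and all these signals may be unbounded. Each agent is affine in its unmeasured variables, and its regulated output is a function of its measurement. Models and measurements are exact. For real-analytic agents, we prove that a smooth distributed controller solves the problem from all initial conditions if and only if every agent can solve it alone with full information. The followers need no observability, matching, growth or minimum-phase condition. For $C^\infty$ agents, full-information solvability remains sufficient under an observability condition, or when the controller is initialized exactly. An example shows that otherwise every locally Lipschitz finite-dimensional controller can fail. Our controllers are based on disturbance observers, and their gains grow without bound.

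## 1 Introduction

Leader-following coordination asks a group of agents to track a signal that only some of them receive. A standard design lets each follower estimate the leader through a distributed observer and then use the estimate in a local control law [1, 2]. For linear systems, such observers now cover jointly connected graphs and unstable leaders [3, 4].

Followers also suffer disturbances of their own. Tang [5] modeled these separately from the reference and estimated them by local disturbance observers (DOBs), without differentiating the plant state. Replacing the unknown quantities in a full-information law by their estimates then solves the problem, even for unbounded disturbances. That result concerns linear agents on connected undirected graphs, and [5] leaves nonlinear agents and more general graphs open.

The question behind it is whether full information can always be replaced by estimates. For nonlinear agents, a decaying estimation error can cause finite escape. Unbounded signals add a second difficulty: the sensitivity to this error can grow faster than any exponential, and there is no compact attractor to which robustness arguments apply.

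Earlier results avoid at least one of these difficulties. The nonlinear DOB of [6] needs a well-defined disturbance relative degree. General regulation theory assumes compact exosystem dynamics [7], while [8] admits unbounded signals and solves the problem for triangular plants. Separation principles for equilibria are semiglobal [9, 10, 11], or global under extra properties such as input-to-state stability or dissipativity [12, 13]. The closest global result known to us is [14]. It treats constant parameters and an asymptotically stable equilibrium, using the measured state and a hybrid identifier whose integrators start at zero.

We answer the question for agents that are affine in their unmeasured variables and whose regulated outputs are measured. The contributions are as follows.

- For real-analytic agents, full-information solvability is necessary and sufficient for distributed solvability from all initial conditions (Theorem 1 and Corollary 1). The full-information loop need not be bounded or Lyapunov stable. The tracking error approaches that of a full-information solution at any prescribed rate.
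- For $C^\infty$ agents, sufficiency holds if the agent is observable along its full-information solutions (Theorem 1). It also holds without observability if the controller is initialized exactly (Theorem 2).
- Without these provisions it fails. For a $C^\infty$ agent with a ramp disturbance, no locally Lipschitz finite-dimensional controller keeps the error bounded from an open set of controller states (Theorem 3).

Several ingredients are borrowed. We use consensus on information pairs [15] and observers for state-affine systems [16, 17]. Holding an estimate between updates, and using the finiteness of rank increases, follow [14]. One counting argument resembles the eluder-dimension bound of [18]. Universal inputs go back to [19, 20], and their alternation with feedback to [21, 11]. Lemma 2 is a noncompact relative of the shadowing results in [22].

Section 2 states the problem, Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

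*Notations:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, induced and Frobenius norms. The symbols $\succ$ and $\succeq$ order symmetric matrices, and $\mathrm{col}$ stacks vectors. Smooth means $C^\infty$. The distance to the empty set is $+\infty$.

## 2 Problem formulation

Consider $N$ followers
$$
\begin{aligned}
\dot x_i&=A_i(m_i,u_i)x_i+E_i(m_i,u_i)d_i+f_i(m_i,u_i),\\
m_i&=C_i\,\mathrm{col}(x_i,d_i),\qquad y_i=h_i(m_i),
\end{aligned}\tag{1}
$$
with state $x_i$, input $u_i$, measurement $m_i$ and regulated output $y_i$. All maps are smooth on Euclidean spaces. We call follower $i$ *analytic* if $A_i,E_i,f_i$ are real analytic. With $m_i=x_i$, the model includes every system $\dot x_i=f_i(x_i,u_i)+E_i(x_i,u_i)d_i$.

The disturbances and the leader (node $0$) satisfy
$$
\dot d_i=S_id_i,\qquad \dot r=S_0r,\qquad y_0=F_0r. \tag{2}
$$
The pair $(F_0,S_0)$ is observable, and the spectra of $S_0,\dots,S_N$ are arbitrary. Let $e_i=y_i-y_0$.

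The communication graph switches within a finite family of weighted digraphs. The switching signal is right-continuous and has a dwell time $\tau_0>0$. The weight $a_{ij}(t)\ge0$ is positive when follower $i$ hears node $j$.

**Assumption 1.** There is $T_0>0$ such that, in the union of the graphs over any interval of length $T_0$, a directed path leads from the leader to each follower.

A *smooth distributed controller* has the form
$$
\dot\zeta_i=\mathsf G_i\Big(\zeta_i,m_i,a_{i0},a_{i0}y_0,\sum_{j=1}^N a_{ij}\mathsf H_j(\zeta_j)\Big),\qquad u_i=\mathsf U_i(\zeta_i,m_i), \tag{3}
$$
with smooth maps on Euclidean spaces. The coordination problem is the following. *Find a controller (3) such that, for every switching graph satisfying Assumption 1 and all initial conditions, the solution exists on $[0,\infty)$ and $e_i(t)\to0$ for every $i$.*

We omit the index when discussing one follower. With $z=\mathrm{col}(x,d)\in\mathbb R^p$, the follower and its disturbance obey
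$$
\dot z=\mathcal A(m,u)z+b(m,u),\qquad m=Cz. \tag{4}
$$
Put $\chi=\mathrm{col}(z,r)$ and write its dynamics as $\dot\chi=\mathcal F(\chi,u)$. The tracking error is $\mathsf e(\chi)=h(Cz)-F_0r$.

**Assumption 2.** Each follower has a smooth law $u=k(\chi)$ such that every solution of
$$
\dot\chi=F(\chi):=\mathcal F(\chi,k(\chi)) \tag{5}
$$
exists for all positive times and satisfies $\mathsf e(\chi(t))\to0$.

We call the solutions of (5) *full-information solutions*. The next condition is used only for followers that are not analytic.

**Assumption 3.** Along every full-information solution, the only solution of $\dot w=\mathcal A(Cz(t),k(\chi(t)))w$ with $Cw(t)=0$ for all $t\ge0$ is $w=0$.

**Remark 1.** For linear followers without feedthrough, stabilizability and the regulator equations of [5] imply Assumption 2. Some restriction on the unmeasured variables is unavoidable. The system $\dot x_1=x_2$, $\dot x_2=x_2^3+u$ cannot be globally stabilized by continuous dynamic feedback from $x_1$ [23].

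## 3 Main results

The design has two layers. A distributed observer first estimates the leader at a prescribed rate. Each follower then estimates its own state and disturbance, and controls when the estimates enter its full-information law.

For the first layer, let
$$
\begin{aligned}
\dot\theta_i&=1,\\
\dot R_i&=-R_iS_0-S_0^TR_i+\sum_{j=1}^Na_{ij}R_j+a_{i0}\rho_0(\theta_i)F_0^TF_0,\\
\dot\xi_i&=-S_0^T\xi_i+\sum_{j=1}^Na_{ij}\xi_j+a_{i0}\rho_0(\theta_i)F_0^Ty_0,\qquad \eta_i=R_i^{-1}\xi_i .
\end{aligned}\tag{6}
$$
The matrices $R_i(0)$ are positive definite, and the other initial values are arbitrary.

**Lemma 1.** *For every positive nonincreasing function $\varphi$ on $[0,\infty)$ there is a smooth $\rho_0>0$ with the following property. Under Assumption 1, every solution of (6) exists on $[0,\infty)$, keeps $R_i\succ0$, and satisfies $|e^{-S_0t}(\eta_i-r)|\le\varphi(t)$ for all large $t$.*

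**Proof.** Choose $\rho_0$ nondecreasing with $\rho_0(s)\ge e^{s^2}/\varphi(2s)$ for $s\ge0$. Put $W_i=e^{S_0^Tt}R_ie^{S_0t}$ and $\kappa_i=e^{S_0^Tt}(\xi_i-R_ir)$. Then
$$
\dot W_i=\sum_{j=1}^Na_{ij}W_j+a_{i0}\rho_0(\theta_i)e^{S_0^Tt}F_0^TF_0e^{S_0t},\qquad \dot\kappa_i=\sum_{j=1}^Na_{ij}\kappa_j. \tag{7}
$$
These equations are linear, and each $W_i$ is nondecreasing. Moreover $e^{-S_0t}(\eta_i-r)=W_i^{-1}\kappa_i$ and $|\kappa_i|\le ce^{ct}$. In this proof $c$ denotes constants independent of $t$.

For large $t$, divide $[t-N(T_0+2\tau_0),t]$ into $N$ equal windows. On them $\theta_j\ge t/2$ for all $j$. Let a set of nodes contain the leader but not all followers. In each window, some edge leaving this set is present throughout an interval of length $\tau_0$.

If this edge starts at the leader, observability of $(F_0,S_0)$ shows that the receiving matrix gains at least $c^{-1}e^{-2\|S_0\|t}\rho_0(t/2)I$. If it starts at follower $j$, the receiving matrix gains at least $c^{-1}$ times the value of $W_j$ at the start of the window. Induction over the windows gives
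$$
W_i(t)\succeq c^{-1}e^{-2\|S_0\|t}\rho_0(t/2)I\qquad\text{for all }i.
$$
Hence $|W_i^{-1}\kappa_i|\le ce^{ct-t^2/4}\varphi(t)$, which proves the lemma. ∎

Now fix a follower. We measure its progress by an increasing variable $\ell$, which accelerates when the dynamics become large:
$$
\dot\ell=\nu(m,u):=1+\|S_0\|+\|\mathcal A(m,u)\|_F^2+|b(m,u)|^2. \tag{8}
$$
Note that $\|\mathcal A\|+|b|\le\nu$ and $\|S_0\|\le\nu$. The input will be
$$
u=(1-\pi(\ell))\,k(\hat\chi)+\pi(\ell)\,\bar u(\ell),\qquad 0\le\pi\le1,\quad|\bar u|\le1, \tag{9}
$$
where $\hat\chi$ is an estimate and $\bar u$ is a probing input.

Choose a continuous nondecreasing function $K\ge1$ as follows. On the set
$$
|\chi|,|\chi'|\le e^{2\ell}+1,\qquad |u|\le1+\max_{|\chi''|\le e^{2\ell}}|k(\chi'')|,
$$
the number $K(\ell)$ bounds $|\mathcal F(\chi,u)-F(\chi)|$. It also bounds the Lipschitz constants there of $F$, of $\mathsf e$, of $\chi'\mapsto\mathcal F(\chi,k(\chi'))$, and of $z\mapsto(\mathcal A(Cz,u)z+b(Cz,u))/\nu(Cz,u)$.

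Let $\beta:[0,\infty)\to(0,1]$ be any nonincreasing function tending to zero, and define the nonincreasing tolerance
$$
\epsilon(\ell)=\frac{\beta(2\ell)\,e^{-\ell-\ell K(\ell)}}{4K(\ell)^2}.
$$
The next lemma shows that this accuracy suffices, with no stability assumption on (5).

**Lemma 2.** *Let Assumption 2 hold. On $[t_0,t_m)$, with $t_m\le\infty$, suppose that $\ell\ge1$, $\dot\ell\ge1$, and $\dot\chi^*=\mathcal F(\chi^*,u)$ with $u$ given by (9). Suppose that*
$$
|\chi^*|,|\hat\chi|\le e^{2\ell},\qquad|\hat\chi-\chi^*|\le\epsilon(\ell),
$$
*and that $\{\pi\ne0\}\cap[j-1,j]$ has measure at most $\epsilon(j)$ for every integer $j\ge1$. Then some full-information solution $\chi^\circ$ on $[t_0,\infty)$ satisfies*
$$
|\chi^*-\chi^\circ|+|\mathsf e(\chi^*)-\mathsf e(\chi^\circ)|\le\beta(2\ell)\quad\text{on }[t_0,t_m).
$$

**Proof.** Let $\Delta=\dot\chi^*-F(\chi^*)$. Then $|\Delta|\le K(\ell)\epsilon(\ell)$ where $\pi(\ell)=0$, and $|\Delta|\le K(\ell)$ elsewhere. Using $dt\le d\ell$, we obtain
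$$
D(s):=\int_s^{t_m}e^{\ell K(\ell)}|\Delta|\,dt\le\frac{\beta(2\ell(s))}{4K(\ell(s))}\Big(\int_0^\infty e^{-\ell}d\ell+\sum_{j\ge1}e^{-j}\Big)\le\frac{\beta(2\ell(s))}{2K(\ell(s))}\le\frac12 .
$$

For $t<t_m$, solve (5) backward from the value $\chi^*(t)$ at time $t$, and call the solution $\chi_t$. For $s\le\sigma$ we have $\int_s^\sigma K(\ell)\,dt\le\ell(\sigma)K(\ell(\sigma))$. Gronwall's inequality therefore gives
$$
|\chi_t(s)-\chi^*(s)|\le D(s)
$$
as long as this distance has not exceeded $1$. Since $D\le1/2$, the solution $\chi_t$ extends back to $t_0$ and the estimate holds throughout.

The points $\chi_t(t_0)$ are bounded, so they converge along some sequence $t\to t_m$. Let $\chi^\circ$ be the full-information solution starting at the limit at time $t_0$. Continuous dependence gives $|\chi^\circ-\chi^*|\le D$ on $[t_0,t_m)$. Finally, $(1+K)D\le\beta(2\ell)$. ∎

To reach this accuracy, we complete (6), (8) and (9) with
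$$
\begin{aligned}
\dot M&=-M\mathcal A-\mathcal A^TM+\nu\rho(\ell)C^TC,\\
\dot q&=-\mathcal A^Tq+Mb+\nu\rho(\ell)C^Tm,\\
\dot{\hat z}&=\mathcal A\hat z+b+\nu\gamma(\ell)(M^{-1}q-\hat z),\\
\dot{\hat r}&=S_0\hat r+\nu\gamma(\ell)(\eta-\hat r),\qquad\hat\chi=\mathrm{col}(\hat z,\hat r).
\end{aligned}\tag{10}
$$
Here $\mathcal A,b,\nu$ are evaluated at $(m,u)$, the gains $\rho>0$ and $\gamma\ge0$ are smooth, and $M(0)\succ0$. The first two equations form a full-order DOB in information form. The last two accept corrections only when $\gamma\neq0$. The positive definite cone is diffeomorphic to a Euclidean space through the matrix logarithm, so this controller has the form (3).

We record some estimates that hold for any such gains, with $\rho_0$ taken from Lemma 1. Let $[0,t_m)$ be the maximal interval of existence for the follower. Define $\dot\Psi=\mathcal A\Psi$, $\Psi(0)=I$, and
$$
\begin{aligned}
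\bar v&=\Psi^{-1}(M^{-1}q-z),&\hat v&=\Psi^{-1}(\hat z-z),\\
\bar v_0&=e^{-S_0t}(\eta-r),&\hat v_0&=e^{-S_0t}(\hat r-r).
\end{aligned}
$$
We use $\ell$ as the independent variable when convenient. Differentiation shows that $\kappa=\Psi^T(q-Mz)$ is constant and that
$$
\Omega:=\Psi^TM\Psi=M(0)+\int_{\ell(0)}^\ell\rho\,\Psi^TC^TC\Psi\,d\sigma,\qquad\bar v=\Omega^{-1}\kappa, \tag{11}
$$
$$
\frac{d\hat v}{d\ell}=\gamma(\bar v-\hat v),\qquad\frac{d\hat v_0}{d\ell}=\gamma(\bar v_0-\hat v_0). \tag{12}
$$
Here $M(0)$ and $\ell(0)$ are the values at $t=0$.

Since $\Omega\succeq M(0)$, both $\bar v$ and $\bar v^T\Omega\bar v=\kappa^T\Omega^{-1}\kappa$ are bounded. Lemma 1 bounds $\bar v_0$, and (12) then bounds $\hat v$ and $\hat v_0$. Thus a constant $c$, depending on the solution, satisfies
$$
|\bar v|,|\hat v|,|\hat v_0|\le c,\qquad\int_{\ell(0)}^\ell\rho(\sigma)\,|C\Psi(\sigma)\bar v(\ell)|^2d\sigma\le c. \tag{13}
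$$
We also take $c$ larger than the condition number of $M(0)$.

By (8), the quantities $\|\Psi^{\pm1}\|$, $\|e^{S_0t}\|$, $|\chi|$ and $|\hat\chi|$ are $O(e^\ell)$. If $\ell$ were bounded, then $t_m$ would be finite, and by (11) the solution would remain in a compact subset of the state space. This is impossible, so $\ell\to\infty$ as $t\to t_m$. Each solution therefore has a number $\ell_0\ge\max\{1,c,\ell(0)\}$ such that
$$
\|\Psi^{\pm1}\|,\ \|e^{S_0t}\|,\ |\chi|,\ |\hat\chi|\le e^{2\ell}\qquad(\ell\ge\ell_0). \tag{14}
$$

It remains to exclude $t_m<\infty$ and to obtain accurate estimates. The next lemma concerns intervals of $\ell$ on which corrections are suspended.

**Lemma 3.** *Let Assumption 2 hold and let $a\ge1$. There are an integer $a'\ge a+1$ and $\mu>0$, independent of the gains, with the following property. Suppose that $|\hat\chi(a)|\le e^{2a}$, and that $\gamma=\pi=0$ and $|m-C\hat z|\le\mu$ for $\ell\in[a,a']$. Then $\ell$ takes at least $a$ units of time to cross $[a,a']$. Under Assumption 3, one can also arrange that, for some $\alpha>0$ independent of the gains and the solution,*
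$$
\int_a^{a'}|C\Psi(\sigma)v|^2d\sigma\ge\alpha|\Psi(a)v|^2\qquad\text{for all }v. \tag{15}
$$

**Proof.** Consider the full-information solutions that start in the ball of radius $e^{2a}$, and choose $T\ge a$. Under Assumption 3, each of them has a positive definite observability Gramian on some finite interval. By continuity and compactness, we may then choose $T$ so that all these Gramians on $[0,T]$ are at least $2\alpha I$.

On $[0,T]$ these solutions remain in a compact set. Within distance $1$ of that set, the hypotheses give $\dot{\hat\chi}=F(\hat\chi)+O(\mu)$. For small $\mu$, Gronwall's inequality keeps $\hat\chi$ within $O(\mu)$ of the full-information solution starting at $\hat\chi(a)$. This lasts until $T$ units of time have passed or $\ell$ reaches $a'$. During that time $(m,u)$ is also within $O(\mu)$ of its full-information value, so $\nu\le B$ for a constant $B$ depending only on $a$.

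Choose $a'>a+BT+1$. Then $T$ units of time pass before $\ell$ reaches $a'$. Under Assumption 3 and for small $\mu$, the Gramian over this time is at least $\alpha I$. Since $d\ell\ge dt$, (15) follows. ∎

For an analytic follower, probing will replace Assumption 3. For each constant input $u$, define
$$
X_u(z,w)=\frac1{\nu(Cz,u)}\,\mathrm{col}\big(\mathcal A(Cz,u)z+b(Cz,u),\ \mathcal A(Cz,u)w\big).
$$
These vector fields are analytic and have linear growth, so they are complete. They describe $z$ and $w=\Psi v$ as functions of $\ell$. The iterated Lie derivatives of $Cw$ are linear in $w$, so
$$
\mathcal V(z)=\{w:\ X_{u_1}\cdots X_{u_j}(Cw)=0\text{ for all }j\ge0\text{ and all }u_1,\dots,u_j\}
$$
is a subspace. Its graph is closed, and hence so is $Z_j=\{z:\dim\mathcal V(z)\ge j\}$.

**Lemma 4.** *Let the follower be analytic.*

*(i) The graph of $\mathcal V$ and the sets $Z_j$ are invariant, forward and backward, under continuous or piecewise constant inputs. In particular, if $\mathcal V_0$ is the value of $\mathcal V(z)$ at $t=0$, then $\mathcal V(z(\ell))=\Psi(\ell)\mathcal V_0$ and $C\Psi(\ell)\mathcal V_0=0$.*

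*(ii) Let $\mathcal K$ be a finite union of compact sets on each of which $\dim\mathcal V$ is constant, and let $\delta>0$. There are $\alpha>0$ and a smooth input $\bar u$ with $|\bar u|\le1$ such that every solution of $d(z,w)/d\sigma=X_{\bar u(\sigma)}(z,w)$ with $z(0)\in\mathcal K$ satisfies*
$$
\int_0^\delta|Cw(\sigma)|^2d\sigma\ge\alpha\,\mathrm{dist}\big(w(0),\mathcal V(z(0))\big)^2 .
$$

**Proof.** (i) Start on the graph and follow $X_u$. Each function defining $\mathcal V$ is analytic along this curve, and all its derivatives vanish initially. It therefore vanishes on the whole curve, in both directions. This proves invariance for piecewise constant inputs. Approximation and closedness give it for continuous inputs. The flow acts on $w$ by invertible linear maps, so it preserves $\dim\mathcal V$.

(ii) A family of subspaces with closed graph and constant dimension is continuous. Hence
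$$
\Sigma=\{(z,w):z\in\mathcal K,\ w\perp\mathcal V(z),\ |w|=1\}
$$
is compact. Call an input *admissible* if it is piecewise constant, has values in the unit ball, and has duration less than $\delta$. For such an input, the integral $J$ of $|Cw|^2$ over its duration is an analytic function of the initial pair $(z,w)$.

Suppose that $J$ vanishes at a point of $\Sigma$. By (i), the corresponding final pair lies outside the graph of $\mathcal V$. Thus some $X_{u_1}\cdots X_{u_j}(Cw)$ is nonzero there. By analyticity in the input values, they may be chosen in the unit ball. This Lie derivative is a mixed derivative of $Cw$ with respect to the durations for which those values are applied. Some arbitrarily short extension of the input therefore makes $J$ positive at the chosen point.

If no admissible input made $J$ positive on all of $\Sigma$, repeated extension would give analytic functions $0\le J_1\le J_2\le\cdots$ whose zero sets in $\Sigma$ decrease strictly. But the ring of real-analytic functions on a compact cube is Noetherian [24]. Hence some $J_{n+1}$ lies in the ideal generated by $J_1,\dots,J_n$ and vanishes wherever $J_n$ does, a contradiction.

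Take an admissible input with $J>0$ on $\Sigma$, extend it by zero, and mollify it. Solutions depend continuously on bounded inputs in the $L^1$ norm, uniformly on $\Sigma$, so a positive lower bound $\alpha$ persists. For fixed $z(0)$, the integral is a nonnegative quadratic form in $w(0)$ that vanishes on $\mathcal V(z(0))$. This gives the inequality. ∎

We can now prove the separation principle.

**Theorem 1.** *Let Assumption 2 hold, and let each follower be analytic or satisfy Assumption 3. Then the gains in (6) and (8)–(10) can be chosen to solve the coordination problem. They do not depend on the graphs, on $T_0$ or on $\tau_0$.*

*Moreover, let $\beta:[0,\infty)\to(0,1]$ be nonincreasing and tend to zero. The gains can be chosen so that the following holds for each closed-loop solution under Assumption 1 and each follower. There are a solution $z^*$ of (4), with the same input and measurement as $z$, and a full-information solution $\chi^\circ$ on a half-line such that*
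$$
|\mathrm{col}(z^*,r)-\chi^\circ|+|e-\mathsf e(\chi^\circ)|\le\beta(t)\quad\text{for all large }t. \tag{16}
$$
*Under Assumption 3, $z^*=z$.*

**Proof.** *Step 1: the design.* Set $a_1=1$. Given $a_n$, take $a_n'$ and $\mu_n$ from Lemma 3, and put $a_{n+1}=a_n'+2$. Define the holding, probing and updating intervals
$$
H_n=[a_n,a_n'],\qquad P_n=[a_n',a_n'+1],\qquad U_n=[a_n'+1,a_{n+1}],
$$
and the accuracies
$$
\epsilon_n=e^{-2a_{n+1}}\min\Big\{\frac{\epsilon(a_{n+1})}2,\ \frac{\mu_n}{1+\|C\|}\Big\}.
$$

If Assumption 3 holds, put $\pi=0$. Otherwise the follower is analytic. In that case let $s_n=a_n'+1/2$ and $\delta_n=\epsilon(a_n'+1)/3$, and apply Lemma 4(ii) to $\delta_n$ and
$$
\mathcal K_n=\bigcup_{j=0}^p\big\{z\in Z_j:\ |z|\le e^{2s_n},\ \mathrm{dist}(z,Z_{j+1})\ge e^{-s_n-s_nK(s_n)}\big\}.
$$
Let $\bar u$ equal the resulting input, shifted in $\ell$, on $[s_n,s_n+\delta_n]$. Let $\pi=1$ on these intervals and $\pi=0$ outside the intervals $[s_n-\delta_n,s_n+2\delta_n]\subset P_n$. The measure condition of Lemma 2 then holds.

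For $n>p+1$, put $I_n=\{n-p-1,\dots,n-1\}$. Let $\gamma$ vanish outside the updating intervals, and require
$$
\rho\ge\Gamma_n\ \text{ on }H_j\cup P_j,\qquad\int_{U_j}\gamma\,d\ell\ge\Gamma_n\qquad(j\in I_n). \tag{17}
$$
The constants $\Gamma_n$ are chosen below. Each $j$ belongs to finitely many sets $I_n$, so smooth gains satisfying (17) exist. Finally, choose a positive nonincreasing $\varphi$ with $\varphi(n-p-1)\le\epsilon_n/2$ for every follower and every $n>p+1$. Take $\rho_0$ from Lemma 1.

Consider a solution and an index $n$ so large that $a_{n-p-1}\ge\ell_0$. Then $c\le a_n$, and (14) holds on all intervals with index in $I_n$. We write $o(1)$ for a quantity whose bound tends to zero as $\Gamma_n\to\infty$ and otherwise depends only on $n$ and the design data preceding (17). In particular, the bound does not depend on the solution. We take $\Gamma_n$ large enough for the finitely many uses below.

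By (12) and (17), for $j\in I_n$ and $\ell\ge a_{j+1}$,
$$
\hat v(\ell)=\lambda\hat v(a_j'+1)+(1-\lambda)\tilde v,\qquad0<\lambda\le e^{-\Gamma_n}, \tag{18}
$$
where $\tilde v$ is a weighted average of $\bar v$ over $[a_j'+1,\ell]$. The same formula relates $\hat v_0$ and $\bar v_0$.

Call $H_j$ *quiet* if $|m-C\hat z|\le\mu_j$ throughout it. We will find a constant vector $v^*$ with $C\Psi v^*\equiv0$ such that, for all large $n$,
$$
|\hat v(\ell)-v^*|\le\epsilon_n\ \text{ for }\ell\ge a_n,\qquad\text{and some }H_j\text{ with }j\in I_n\text{ is quiet}. \tag{19}
$$

*Step 2: proof of (19) under Assumption 3.* Take $v^*=0$. The vector $\hat v$ has a constant value $\hat v_j$ on $H_j$, and $C\hat z-m=C\Psi\hat v_j$ there. Suppose that no $H_j$ with $j\in I_n$ is quiet. Then there are $\sigma_j\in H_j$ and unit vectors $o_j$ such that the rows $w_j=o_j^TC\Psi(\sigma_j)$ satisfy $w_j\hat v_j>\mu_j$.

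For $\ell\ge a_j'$, (13) and (17) give
$$
\int_{H_j}|C\Psi(\sigma)\bar v(\ell)|^2d\sigma\le a_n/\Gamma_n. \tag{20}
$$
Since $\|d\Psi/d\sigma\|\le\|\Psi\|$, the function $\sigma\mapsto C\Psi(\sigma)\bar v(\ell)$ has Lipschitz constant at most $\|C\|a_ne^{2a_n}$ on $H_j$. This interval has length at least $1$, so the function is uniformly $o(1)$ on it. Thus $w_j\bar v(\ell)=o(1)$, and (18) gives $w_j\hat v_{j'}=o(1)$ for $j'>j$.

The matrix $[w_j\hat v_{j'}]_{j,j'\in I_n}$ has entries bounded in terms of $n$. Its diagonal entries exceed $\mu_j$, and its entries above the diagonal are $o(1)$. Its determinant is therefore at least $\prod_{j\in I_n}\mu_j-o(1)>0$. However, it has size $p+1$ and rank at most $p$. This contradiction shows that some $H_j$ is quiet.

For this $j$, inequalities (14), (15) and (20) give $|\bar v(\ell)|=o(1)$ for $\ell\ge a_j'$. By (18), $|\hat v(\ell)|\le\epsilon_n$ for $\ell\ge a_n$.

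*Step 3: proof of (19) in the analytic case.* For $w\in\mathcal V_0$, Lemma 4(i) and (11) give
$$
w^TM(0)\bar v=w^T\Omega\bar v=w^T\kappa .
$$
Hence the $M(0)$-orthogonal projection of $\bar v$ onto $\mathcal V_0$ is a constant vector $v^*$. It satisfies $C\Psi v^*\equiv0$ and
$$
|\bar v-v^*|\le c\,\mathrm{dist}(\bar v,\mathcal V_0). \tag{21}
$$

Next we show that $z(s_n)\in\mathcal K_n$ for large $n$. Let $j=\dim\mathcal V_0$. The state stays in $Z_j\setminus Z_{j+1}$, so $\varrho=\min\{1,\mathrm{dist}(z(\ell_0),Z_{j+1})\}$ is positive. Suppose that a point of $Z_{j+1}$ were closer than $\varrho e^{-\ell K(\ell)}$ to $z(\ell)$ for some $\ell\ge\ell_0$. Follow it backward to $\ell_0$ under the same input. It stays in $Z_{j+1}$, and by Gronwall's inequality it stays at distance less than $\varrho$ from $z$. This contradicts the definition of $\varrho$. Since $\varrho\ge e^{-s_n}$ for large $n$, the assertion follows.

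For large $n$, Lemma 4(ii) thus applies to the probe in $P_{n-1}$. Together with (13) and (17), it gives
$$
\mathrm{dist}\big(\Psi(s_{n-1})\bar v(\ell),\ \Psi(s_{n-1})\mathcal V_0\big)=o(1)\qquad(\ell\ge a_{n-1}'+1).
$$
By (14) and (21), $|\bar v(\ell)-v^*|=o(1)$ on this range. Formula (18) now yields $|\hat v(\ell)-v^*|\le\epsilon_n$ for $\ell\ge a_n$.

On $H_n$ we then have $|C\hat z-m|=|C\Psi(\hat v-v^*)|\le\mu_n$. Every sufficiently late holding interval is therefore quiet, which completes (19).

*Step 4: conclusion.* By (19) and Lemma 3, the time at which $\ell=a_{n-1}'$ is at least $a_{n-p-1}\ge n-p-1$. Hence $t_m=\infty$. For large $n$, Lemma 1 gives $|\bar v_0|\le\varphi(n-p-1)\le\epsilon_n/2$ from that time on. By (18), $|\hat v_0|\le\epsilon_n$ for $\ell\ge a_n$.

Put $z^*=z+\Psi v^*$ and $\chi^*=\mathrm{col}(z^*,r)$. Then $Cz^*=m$, so $z^*$ solves (4) with the applied input and $\mathsf e(\chi^*)=e$. Also $|\chi^*|\le e^{2\ell}$ for large $\ell$. For large $n$ and $\ell\in[a_n,a_{n+1}]$,
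$$
|\hat\chi-\chi^*|\le2e^{2a_{n+1}}\epsilon_n\le\epsilon(\ell).
$$
Lemma 2 applies from some time on. Since $2\ell(t)\ge t$ for large $t$, it gives (16). Finally, $\mathsf e(\chi^\circ)\to0$ by Assumption 2, so $e\to0$. ∎

For analytic followers, this determines exactly when coordination is possible.

**Corollary 1.** *Suppose that all followers are analytic. The coordination problem is solvable if and only if each follower has a smooth finite-dimensional full-information controller*
$$
\dot\zeta=\mathsf G(\zeta,\chi),\qquad u=\mathsf U(\zeta,\chi),
$$
*under which, from every initial condition, the solution exists on $[0,\infty)$ and $e\to0$.*

**Proof.** For necessity, use the fixed graph in which each follower hears only the leader. Each component of (3) is then a controller of the stated form.

For sufficiency, append $\zeta$ to the follower as a measured state with $\dot\zeta=u^c$, where $u^c$ is a new input. The enlarged follower is analytic, has the form (1), and satisfies Assumption 2. Apply Theorem 1 and implement the appended integrator inside the controller. ∎

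**Remark 2.** The only gain shared by the network is $\rho_0$, which depends on the followers' models and laws. The clocks $\theta_i$ need not agree. If $x$ is measured, (16) says that the whole plant state approaches a full-information solution. Modes hidden from every input may still be unstable, since the problem concerns output tracking.

**Remark 3.** The gains are obtained by compactness and grow without bound. We make no claim about measurement noise, model error or numerical conditioning.

We next consider smooth followers with no observability assumption. A simpler controller works if its initial state can be prescribed. Its graph condition is also weaker. A *time-ordered path* is a directed path whose successive edges are present at strictly increasing times.

**Theorem 2.** *Let Assumption 2 hold. There is a smooth finite-dimensional distributed controller, started from a prescribed state at $t=0$, with the following property. If each follower is reached from the leader by a time-ordered path, then for all initial states of (1)–(2) the solution exists on $[0,\infty)$ and every $e_i$ tends to zero.*

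**Proof.** Run the linear equations of (6) from zero with $\rho_0=1$. Then $\theta=t$. By (7), $W=e^{S_0^Tt}Re^{S_0t}$ is positive semidefinite and nondecreasing, and $e^{S_0^Tt}\xi=Wr(0)$.

Each follower also runs (8) and
$$
\dot\zeta=\mathcal A\zeta+b,\qquad\dot\Psi=\mathcal A\Psi,\qquad\dot\Omega=\Psi^TC^TC\Psi,\qquad\dot Y=\Psi^TC^T(m-C\zeta),
$$
with $\Psi(0)=I$ and all other initial values zero. Thus $z=\zeta+\Psi z(0)$ and $Y=\Omega z(0)$. Choose a smooth $\delta$ with $0<\delta(\ell)\le e^{-2\ell}\epsilon(\ell)$ for $\ell\ge0$, and apply $u=k(\hat z,\hat r)$, where
$$
\hat z=\zeta+\Psi(\Omega+\delta(\ell)I)^{-1}Y,\qquad\hat r=e^{S_0t}(W+\delta(\ell)I)^{-1}e^{S_0^Tt}\xi .
$$
As before, $\chi$ and $\hat\chi$ are $O(e^\ell)$, and $\ell\to\infty$ as $t\to t_m$.

The kernels of $\Omega$ and $W$ decrease with time, so both are constant on some interval $[t_1,t_m)$. On their orthogonal complements, the two matrices are bounded below there by some $\sigma I$ with $\sigma>0$. Let $z_0^*$ and $r_0^*$ be the projections of $z(0)$ and $r(0)$ onto these complements, and put
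$$
\chi^*=\mathrm{col}(z^*,r^*)=\mathrm{col}(\zeta+\Psi z_0^*,\ e^{S_0t}r_0^*).
$$
Because $z(0)-z_0^*$ lies in $\ker\Omega(t)$ for all $t<t_m$, we have $Cz^*=m$. Hence $\dot\chi^*=\mathcal F(\chi^*,u)$. Moreover, for $t\ge t_1$,
$$
|\hat\chi-\chi^*|=O\big(e^\ell\delta(\ell)/\sigma\big),
$$
which is at most $\epsilon(\ell)$ once $\ell$ is large.

By Lemma 2 with $\pi=0$, both $\chi^*$ and $\hat\chi$ eventually stay within a bounded distance of a full-information solution. If $t_m$ were finite, then $m$, $u$ and $\dot\ell$ would be bounded, contradicting $\ell\to\infty$. Thus $t_m=\infty$ and $\mathsf e(\chi^*)\to0$.

Applying (7) along a time-ordered path shows that $W$ is eventually positive definite. Hence $r^*=r$ and $e=\mathsf e(\chi^*)\to0$. ∎

The last theorem shows that exact initialization is essential in Theorem 2. It also shows that the alternative hypotheses of Theorem 1 cannot both be removed.

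**Theorem 3.** *There is a smooth follower (1), with measured state, a ramp disturbance and a constant leader, that satisfies Assumption 2 and has the following property. Consider any finite-dimensional controller*
$$
\dot\zeta=\mathsf G(t,\zeta,m,r),\qquad u=\mathsf U(t,\zeta,m,r),
$$
*with locally Lipschitz maps, and any nonempty open set $\mathcal Z$ of controller states. For some initial condition with $\zeta(0)\in\mathcal Z$, either the solution fails to exist on $[0,\infty)$ or the tracking error is unbounded.*

**Proof.** Let $\mathcal C\subset[1,2]$ be the Cantor set of numbers $1+\sum_{n\ge1}2\iota_n3^{-n}$ with digits $\iota_n\in\{0,1\}$. Choose smooth functions $\vartheta_n:\mathbb R\to[0,1]$ that equal the $n$th digit on $\mathcal C$. Let $\omega\ge0$ be smooth, supported in $[0,1]$, and of integral $1$. The locally finite sum
$$
\psi(d_1,d_2)=\sum_{n\ge1}n^2\,\omega\big(n(d_1-n)\big)\,\vartheta_n(d_2)
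$$
is smooth and satisfies $0\le\psi\le d_1^2\max\omega$. Consider
$$
\begin{aligned}
\dot x_1&=\tanh u_1+\psi(d_1,d_2)(d_3-x_2),&\dot x_2&=\tanh u_2,\\
\dot d_1&=d_2,\quad\dot d_2=\dot d_3=0,&m&=\mathrm{col}(x_1,x_2,d_1,d_2),
\end{aligned}
$$
with $y=x_1$, $\dot r=0$ and $y_0=r$.

Under $u_1=r-x_1$ and $u_2=d_3-x_2$, the difference $d_3-x_2$ decays exponentially while $\psi$ grows at most quadratically. Thus $\dot e=-\tanh e+o(1)$, and Assumption 2 holds.

Suppose that a controller gives global solutions with bounded error whenever $\zeta(0)\in\mathcal Z$. Fix $r=0$ and $d_1(0)=0$. The remaining data $(x(0),\zeta(0),d_2,d_3)$ range over the Baire space $\mathbb R^2\times\mathcal Z\times\mathcal C\times\mathbb R$. The closed sets $\{\sup_t|x_1(t)|\le B\}$, $B=1,2,\dots$, cover this space, so one of them contains a nonempty open set $\mathcal O$.

Choose a point of $\mathcal O$ whose values $(d_2,d_3)=(\lambda,\delta)$ are such that all digits of $\lambda$ beyond some $n_0$ vanish. Let $X$ be the corresponding value of $(x,\zeta)$ at time $T=n_0+1$. Put $\lambda_n=\lambda+2\cdot3^{-n}$ for $n>n_0$. Consider the two solutions that pass through $X$ at time $T$, with
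$$
d_1=\lambda_nt,\qquad d_2=\lambda_n,\qquad d_3=\delta\ \text{ or }\ d_3=\delta+\varepsilon .
$$
By continuous dependence in backward time, there is $\varepsilon>0$ such that both start in $\mathcal O$ for all large $n$. Both therefore satisfy $|x_1|\le B$.

After time $T$, only the $n$th term of $\psi$ can be nonzero. The two solutions have the same $(x,\zeta)$ until that pulse begins at time $n/\lambda_n$. The pulse lasts at most $1/n$, and its time integral is $n/\lambda_n\ge n/2$. During it, the two values of $x_2$ differ by at most $2/n$. At its end, the two values of $x_1$ differ by at least
$$
\frac n2\Big(\varepsilon-\frac2n\Big)-\frac2n .
$$
This exceeds $2B$ for large $n$, a contradiction. ∎

## 4 Examples

First take nonlinear versions of the mass-damper-spring followers of [5], with only the position measured:
$$
\ddot y+g_1(y)\dot y+g_2(y)=u+g_3(y)Ed .
$$
The full-information law
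$$
u=g_1(y)\dot y+g_2(y)-g_3(y)Ed+F_0S_0^2r-2(\dot y-F_0S_0r)-(y-F_0r)
$$
gives $\ddot e+2\dot e+e=0$, so Assumption 2 holds. If $g_1,g_2,g_3$ are analytic, Theorem 1 applies for every leader and disturbance model (2). One may take $g_1=y^2-1$, $g_2=y^3$ and $g_3=ye^{y^2}$, with a ramp reference and an exponentially growing disturbance. Here the disturbance is invisible at $y=0$, and its coefficient grows faster than any exponential along the reference.

Suppose instead that these functions are only smooth, that $(E,S)$ is observable, that $g_3(0)\ne0$, and that the leader is a harmonic oscillator. A solution with $Cw\equiv0$ in Assumption 3 has zero position and velocity components, and its disturbance component satisfies $g_3(y(t))Ee^{St}w_d(0)\equiv0$. Every full-information output comes arbitrarily close to zero, so $g_3(y(t))\ne0$ on some interval. Hence $w_d(0)=0$, and Theorem 1 applies again.

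Finally, consider followers with measured state and mismatched disturbances,
$$
\dot x_j=x_{j+1}+f_j(x_1,\dots,x_j)+E_j(x_1,\dots,x_j)d,\qquad j=1,\dots,n,
$$
where $x_{n+1}=u$ and $y=x_1$. By triangularity, $(e,\dot e,\dots,e^{(n-1)},d,r)$ are global coordinates. A smooth full-information law can therefore impose $(\tfrac d{dt}+1)^ne=0$. Theorem 1 covers all such followers with analytic coefficients, and Theorem 2 covers all those with smooth coefficients.

## 5 Conclusions

We studied followers that are affine in their unmeasured variables and have measured regulated outputs, under unbounded exogenous signals and uniformly jointly connected digraphs. With exact models and measurements, analytic followers can coordinate precisely when each can track the leader with full information. For smooth followers, observability or exact initialization suffices, and the implication can fail when both are absent. It remains open how much noise such controllers can tolerate, and how far the result extends to nonlinear exosystems.

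## References

[1] Y. Hong, J. Hu and L. Gao, Tracking control for multi-agent consensus with an active leader and variable topology, *Automatica* 42, 2006.

[2] Y. Su and J. Huang, Cooperative output regulation with application to multi-agent consensus under switching network, *IEEE Trans. Syst. Man Cybern. B* 42, 2012.

[3] A. Mitra, J. A. Richards, S. Bagchi and S. Sundaram, Distributed state estimation over time-varying graphs: exploiting the age-of-information, *IEEE Trans. Automat. Control* 67, 2022.

[4] Y. Chen, T. Liu and J. Huang, Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems, arXiv:2602.07975, 2026.

[5] Y. Tang, Coordination of multi-agent systems under switching topologies via disturbance observer based approach, arXiv:1601.03290, 2016.

[6] W.-H. Chen, Disturbance observer based control for nonlinear systems, *IEEE/ASME Trans. Mechatronics* 9, 2004.

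[7] C. I. Byrnes and A. Isidori, Limit sets, zero dynamics, and internal models in the problem of nonlinear output regulation, *IEEE Trans. Automat. Control* 48, 2003.

[8] Z. Chen and J. Huang, A general formulation and solvability of the global robust output regulation problem, *IEEE Trans. Automat. Control* 50, 2005.

[9] A. Teel and L. Praly, Global stabilizability and observability imply semi-global stabilizability by output feedback, *Systems Control Lett.* 22, 1994.

[10] L. Brivadis and L. Sacchelli, Output feedback stabilization of non-uniformly observable systems by means of a switched Kalman-like observer, arXiv:2211.08786, 2022.

[11] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres, Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback, arXiv:2401.07587, 2024.

[12] V. Andrieu and L. Praly, A unifying point of view on output feedback designs for global asymptotic stabilization, *Automatica* 45, 2009.

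[13] L. Sacchelli, L. Brivadis, V. Andrieu, U. Serres and J.-P. Gauthier, Dynamic output feedback stabilization of non-uniformly observable dissipative systems, arXiv:1911.07595, 2019.

[14] I. Karafyllis, M. Kontorinaki and M. Krstic, Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters, arXiv:1811.10833, 2018.

[15] G. Battistelli and L. Chisci, Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability, *Automatica* 50, 2014.

[16] H. Hammouri and J. de León Morales, Observer synthesis for state-affine systems, *Proc. IEEE Conf. Decision and Control*, 1990.

[17] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer and D. Dochain, Generalized parameter estimation-based observers: application to power systems and chemical–biological reactors, *Automatica* 129, 2021.

[18] D. Russo and B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration, *Advances in Neural Information Processing Systems* 26, 2013.

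[19] E. D. Sontag, On the observability of polynomial systems, I: finite-time problems, *SIAM J. Control Optim.* 17, 1979.

[20] H. J. Sussmann, Single-input observability of continuous-time systems, *Math. Systems Theory* 12, 1979.

[21] H. Shim and A. R. Teel, Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback, *Automatica* 39, 2003.

[22] M. Benaïm and M. W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, *J. Dynam. Differential Equations* 8, 1996.

[23] F. Mazenc, L. Praly and W. P. Dayawansa, Global stabilization by output feedback: examples and counterexamples, *Systems Control Lett.* 23, 1994.

[24] J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, *Invent. Math.* 4, 1967.
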